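# SHARP BOUNDS ON THE RADIUS OF CONVERGENCE OF THE FULL-STEP TRIDIAGONAL SECANT METHOD IN FOUR OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino proposed to factor the Hessian as $QTQ^T$ every $q$ iterations and to apply secant updates to the tridiagonal factor in between. A step that fails a test with parameter $\theta$ is replaced in the update by one that passes. For a Lipschitz Hessian that is nonsingular at the solution, we show that the full-step method has a radius of convergence of order at least $\theta/\sqrt q$ in every dimension $n$. For $n\ge4$, $\theta\le1/(5\sqrt n)$, and $Q$ obtained by Householder reduction, we give two examples in which the iterates leave the unit ball. The first uses the freedom in the choice of replacement vectors, and shows that $\theta/\sqrt q$ is sharp when it is small and $q\geq2$. The second is a single strongly convex function whose radius is of exact order $1/\sqrt q$ under every replacement rule. On this function, without restarts and with the rule of the original implementation, the iterates tend to infinity from points arbitrarily near the minimizer. If the updates are omitted, they converge from every point.

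**Key words.** unconstrained optimization, least change secant methods, factor updating, restarts, radius of convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

We study the local behavior of a quasi-Newton method for the problem

$$\min_x f(x),\qquad f:\Omega\subset\mathbb R^n\to\mathbb R,\qquad f\in C^2(\Omega),$$

where $\Omega$ is open and convex. We write $g=\nabla f$, and $\|\cdot\|$ is the $\ell_2$ norm.

The method is due to Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino [4]. It holds the model Hessian as $QT_kQ^T$, with $Q$ orthogonal and $T_k$ tridiagonal, so that points on the Levenberg–Marquardt path are cheap to compute. Every $q$ iterations it restarts from the true Hessian. In between, $T_k$ receives the sparse symmetric secant update of Toint [13], subject to a test on the step with a parameter $\theta$.

Theorem 4.7 of [4] gives local superlinear convergence of the full-step method. The radius obtained there decreases at least as fast as $1/q$, and it contains a factor $\theta^n$. We ask how much of this loss is real, and whether the restarts can be dropped. For a Lipschitz Hessian that is nonsingular at the solution, we prove a radius of order $\theta/\sqrt q$. For $n\ge4$ and $\theta\le1/(5\sqrt n)$, we show that this is the true worst-case order, that no handling of the steps that fail the test improves the exponent of $q$, and that local convergence is false without restarts. The experiments in [4] favor updating over holding the Hessian fixed, while the theory there does not separate the two. In terms of the worst-case radius, holding the Hessian fixed is better.

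The classical least-change theory [1], [6], [14] does not decide these questions, because $Q^T\nabla^2f(x_*)Q$ is only approximately tridiagonal. The secant equations therefore carry a small relative error that persists as $x_k\to x_*$. Dennis and Marwil [5] also use restarts to prove convergence of their update of one $LU$ factor; see Martínez [10] for a related family. Dennis and Walker [7] study which perturbations of the secant equation preserve local convergence of the nonsymmetric sparse update. Sorensen [12] showed that a single sparse update can be very large when the step has small components. More recently, Cartis, Jerad, and Welzel [2] gave global rates for restarted dense updates, and Li and Yuan [8] bounded the errors that off-diagonal entries cause in diagonal updates. We know of no earlier example in which arbitrarily small errors in the pattern accumulate, along well-scaled steps of the symmetric method, until convergence is lost. Prescribing an orbit and then interpolating a function is a familiar way to build quasi-Newton counterexamples; see Dai [3] and Liu, Li, and Wen [9].

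The plan of the paper is this. In §2 we state the algorithm, and in §3 we prove the convergence theorem. In §4 we show that it is sharp in $\theta$ and $q$ together, by making unfavorable choices that the algorithm allows. The main work is in §5, where we obtain the same deterioration in $q$ from the steps of the method itself. In §6 we place these orbits on one function. Section 7 comments on the scope of the results.

## 2. The algorithm.

Let $\Upsilon$ be the space of symmetric tridiagonal matrices with the Frobenius inner product. Fix $\theta\in(0,\frac12)$. A vector $s\neq0$ is *admissible* if

$$s_i^2+s_{i+1}^2\ge\theta^2\|s\|^2\quad(1\le i<n),\qquad s_n^2+s_1^2\ge\theta^2\|s\|^2. \tag{1}$$

Adding these inequalities shows that admissible vectors exist only if $\theta\le\sqrt{2/n}$, which we assume. The following is Algorithm 4.1 of [4], with $q=\infty$ allowed.

ALGORITHM 2.1. Given $x_0\in\Omega$, for $k=0,1,\dots$, and until $g(x_k)=0$:

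*Step* 1. If $k=0$ or $k$ is a multiple of $q$, factor $\nabla^2f(x_k)=QT_kQ^T$ with $Q$ orthogonal and $T_k\in\Upsilon$.

*Step* 2. Set $s=-T_k^+Q^Tg(x_k)$ and $x_{k+1}=x_k+Qs$.

*Step* 3. If $s$ is not admissible, replace it by an admissible vector of the same length with $x_k+Qs\in\Omega$.

*Step* 4. Set $y=Q^T[g(x_k+Qs)-g(x_k)]$. Let $T_{k+1}$ be the matrix nearest to $T_k$ in $\{T\in\Upsilon:Ts=y\}$.

Steps 3 and 4 are skipped just before a restart. The implementation in [4] uses in Step 3 a positive multiple of $e=(1,\dots,1)^T$. We call this the *standard rule*.

Our convergence theorem holds for every choice of $Q$. In the examples, $Q$ comes from Householder reduction, started at the first column, with columns that are already reduced skipped, and with signs changed to make the subdiagonal nonnegative. In particular, $Q=I$ if the Hessian is diagonal.

ASSUMPTION 2.1. There are $x_*\in\Omega$ and $\mu,L>0$ such that $g(x_*)=0$, $\|\nabla^2f(x_*)^{-1}\|\le1/\mu$, and $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|$ on $\Omega$.

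The *radius of convergence* is the supremum of the $r$ such that every run with $\|x_0-x_*\|\le r$ stays in $\Omega$ and converges to $x_*$.

## 3. Local convergence.

For admissible $s$, let $\Delta(s,b)$ be the matrix of least norm in $\Upsilon$ that maps $s$ to $b$. The first lemma removes the exponential constant from [4, Lemma 3.5]. The quadratic form in its proof is the one used by Toint [13].

LEMMA 3.1. *If $s$ is admissible, then $\Delta(s,b)$ exists for every $b$, and*

$$\|\Delta(s,b)\|_F\le\frac{\sqrt3\,\|b\|}{\theta\|s\|}.$$

*Proof.* The adjoint of the map $T\mapsto Ts$ sends $\lambda\in\mathbb R^n$ to a matrix $X\in\Upsilon$ with

$$\|X\|_F^2=\sum_i\lambda_i^2s_i^2+\frac12\sum_{i<n}(\lambda_is_{i+1}+\lambda_{i+1}s_i)^2 .$$

This is at least $\sum\lambda_i^2s_i^2$. Since $\sum_{i<n}\lambda_is_i\lambda_{i+1}s_{i+1}\ge-\sum\lambda_i^2s_i^2$, it is also at least $\frac12\sum\lambda_i^2(s_{i-1}^2+s_{i+1}^2)$, where $s_0=s_{n+1}=0$. Hence

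$$3\|X\|_F^2\ge\sum_i\lambda_i^2(s_{i-1}^2+s_i^2+s_{i+1}^2)\ge\theta^2\|s\|^2\|\lambda\|^2 .$$

So the map is onto, and its pseudoinverse has norm at most $\sqrt3/(\theta\|s\|)$. □

From now on, subscripts on $s$ and $y$ count iterations.

LEMMA 3.2. *If $T_k$ is obtained from $T_0$ by updates with pairs $(s_i,y_i)$, where each $s_i$ is admissible, then*

$$\|T_k-T_0\|_F^2\le\frac3{\theta^2}\sum_{i<k}\frac{\|y_i-T_0s_i\|^2}{\|s_i\|^2}.$$

*Proof.* Let $P_i$ be the orthogonal projector onto $\{X\in\Upsilon:Xs_i=0\}$. Then

$$T_{i+1}-T_0=P_i(T_i-T_0)+\Delta(s_i,y_i-T_0s_i).$$

The two terms are orthogonal, so their squared norms add. Apply Lemma 3.1. □

THEOREM 3.3. *Let Assumption 2.1 hold and let $q<\infty$. Suppose that*

$$r=\|x_0-x_*\|\le\frac{\mu\,\theta}{32L\sqrt q}$$

*and that $\Omega$ contains the ball of radius $3r$ about $x_*$. Then every run of Algorithm 2.1 is well defined, satisfies $\|x_{k+1}-x_*\|\le\frac12\|x_k-x_*\|$, and converges Q-superlinearly.*

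*Proof.* Let $k<q$, and suppose that each earlier step has at least halved the error. For $i<k$ we have $\|s_i\|\le\frac32r$. The segment from $x_i$ to $x_i+Qs_i$ is thus within $\frac52r$ of $x_*$ and within $\frac72r$ of $x_0$. It follows that $\|y_i-T_0s_i\|\le\frac72Lr\|s_i\|$. By Lemma 3.2,

$$\|QT_kQ^T-\nabla^2f(x_*)\|\le Lr+\frac{7\sqrt3\,Lr\sqrt q}{2\theta}\le\beta:=\frac{8Lr\sqrt q}\theta\le\frac\mu4 .$$

Therefore

$$\|x_{k+1}-x_*\|\le\frac{\beta+Lr/2}{\mu-\beta}\|x_k-x_*\|\le\frac{2\beta}\mu\|x_k-x_*\| .$$

This completes the induction in the first cycle. The argument applies to every later cycle with $r$ replaced by the error at its start, so the ratio $2\beta/\mu$ tends to zero. □

If the updates are omitted, the same proof with $\beta=Lr$ gives the radius $\mu/(4L)$ for every $q$.

## 4. Sharpness in $\theta$ and $q$.

For the rest of the paper, $n\ge4$ and $\theta\le1/(5\sqrt n)$. Let $e_i$ be the coordinate vectors, let $m=\lfloor n/2\rfloor-1$, and put

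$$w=\frac1{\sqrt m}\sum_{i=2}^{m+1}e_{2i},\qquad J=\sum_{i=2}^{m+1}e_{2i}e_{2i}^T,\qquad [a,b,c]=ae_1+be_2+cw .$$

Each pair in (1) contains the index 1 or an even index. So $v=[a,b,c]\neq 0$ is admissible if $|a|$, $|b|$, and $|c|/\sqrt m$ are all at least $\theta\|v\|$. Let $\mathcal D\subset\Upsilon$ be spanned by $J$ and the symmetric matrices supported on the leading $2\times2$ block.

LEMMA 4.1. *Let $s$ be a nonzero multiple of $[1,\sigma,\xi]$, where $\xi\ne0$, and let $p=[-\sigma,1,0]$. Suppose that $T\in\Upsilon$ and*

$$T_+-T\in\mathcal D,\qquad p^T(T_+-T)p=0,\qquad T_+s=y.$$

*Then $T_+$ is the update of $T$ with the pair $(s,y)$.*

*Proof.* Let $X\in\Upsilon$ and $Xs=0$. The odd entries of $s$ after the first are zero. Hence the first two rows of $Xs=0$ make the leading block of $X$ a multiple of that of $pp^T$, and row $2i$ gives $X_{2i,2i}=0$ for $i\ge2$. Thus $T_+-T$ is orthogonal to $X$. □

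Fix a smooth function $\chi$ on $[0,\infty)$ that equals 1 near 0 and vanishes beyond $1/64$. For $a\ne0$, $b\in\mathbb R^n$, and symmetric $E$, define

$$\varphi[a,b,E](x)=\chi\!\left(\frac{\|x-a\|^2}{\|a\|^2}\right)\left(b^T(x-a)+\tfrac12(x-a)^TE(x-a)\right).$$

LEMMA 4.2. *The function $\varphi=\varphi[a,b,E]$ is supported in the ball of radius $\|a\|/8$ about $a$. At $a$ it has value $0$, gradient $b$, and Hessian $E$. There are absolute constants $C_i$ such that*

$$\|\nabla^i\varphi\|\le C_i\left(\|b\|/\|a\|+\|E\|\right)\|a\|^{2-i}.$$

*Proof.* Substitute $x=a+\|a\|x'$ and use the product rule. The derivatives of $\chi(\|x'\|^2)$ have operator norms bounded independently of $n$. □

THEOREM 4.3. *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $\theta\le1/(5\sqrt n)$, $2\le q<\infty$, $\theta/\sqrt q\le c$, and $R>0$. Then there is $f\in C^\infty(\mathbb R^n)$, with minimizer $0$, $\frac12I\preceq\nabla^2f\preceq2I$, and $L=1$, on which Algorithm 2.1, with suitable replacement vectors, has a run with*

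$$\|x_0\|\le C\theta/\sqrt q\qquad\text{and}\qquad\|x_k\|>R\ \text{ for some }k\le q .$$

*Proof.* We construct the matrices first. Put $\zeta=1/(4\theta)$ and $h=1/\sqrt{2q}$. Define $\phi_k\in(0,\pi/2)$ by $\sin^2\phi_k=\frac12(1+(-1)^kh)$, and let

$$\xi_k=(-1)^k\zeta,\qquad v_k=[1,\tan\phi_k,\xi_k],\qquad p_k=[-\sin\phi_k,\cos\phi_k,0].$$

We have $3^{-1/2}\le\tan\phi_k\le3^{1/2}$ and $\zeta\ge\frac54\sqrt n$. So $\theta\|v_k\|<\frac12$, while the nonzero entries of $v_k$ exceed $\frac12$. Thus $v_k$ is admissible.

For $\epsilon>0$, let

$$A=I+\epsilon(e_1w^T+we_1^T),\qquad T_0=I+\epsilon e_3e_3^T,$$

$$T_{k+1}=T_0+\epsilon\left(\xi_ke_1e_1^T+\xi_k^{-1}J-\zeta\tau_kp_kp_k^T\right),$$

where

$$\tau_0=\sin^2\phi_0,\qquad\tau_k=(1-h^2)\tau_{k-1}+(-1)^k+h .$$

Then $T_{k+1}v_k=Av_k$. Since $(p_k^Tp_{k-1})^2=1-h^2$, the definition of $\tau_k$ says that $p_k^T(T_{k+1}-T_k)p_k=0$. By Lemma 4.1, $T_{k+1}$ is the update of $T_k$ with the pair $(v_k,Av_k)$.

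For even $k\ge2$ we have $\tau_k\ge(1-h^2)^2\tau_{k-2}+2h$. Hence $\tau_k\ge(1-h^2)^k(\frac12+kh)$ for all even $k$. Take the largest even $k\le q-2$. Then $(1-h^2)^k\ge\frac12$ and $\frac12+kh\ge\sqrt q/4$; the latter is clear for $q\le4$ and follows from $k\ge q-3$ otherwise. Write $T_i=I+\epsilon M_i$, where $M_i$ is independent of $\epsilon$. Then

$$(M_{k+1})_{22}=-\zeta\tau_k\cos^2\phi_k\le-\zeta\sqrt q/32 .$$

Let $-1/\epsilon_*$ be the least of the eigenvalues of $M_1,\dots,M_{q-1}$. Suppose it belongs to $M_K$, with unit eigenvector $d$. Then $0<\epsilon_*\le128\,\theta/\sqrt q$ and $d\perp e_3$. For $\epsilon<\epsilon_*$, the matrices $T_0,\dots,T_K$ are positive definite.

Now set $x_k=C_3\,\epsilon\,(\epsilon/(1+\epsilon))^ke_3$ for $0\le k\le K$, and

$$f(x)=\tfrac12x^TAx+\varphi[x_0,0,T_0-A](x)+\varphi[x_K,C_3^{-1}\|x_K\|^2d,0](x).$$

Note that $\|T_0-A\|=\epsilon$. If $c$ is small, the two supports are disjoint and contain no other $x_k$, and Lemma 4.2 gives the stated bounds on $f$.

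For $k<K$ we have $g(x_k)=x_k$, so the step computed with $T_k$ leads to $x_{k+1}$. This step is parallel to $e_3$ and is not admissible. We replace it by a multiple $s$ of $v_k$. Since $s\perp e_3$ and $\|s\|=\|x_k\|/(1+\epsilon)$, the point $x_k+s$ lies outside both supports, and $y=As$. So the algorithm generates these $x_k$ and $T_k$ up to $k=K\le q-1$. Finally,

$$|d^Tx_{K+1}|=\frac{\|x_K\|^2}{C_3(1-\epsilon/\epsilon_*)},$$

which exceeds $R$ when $\epsilon$ is near enough to $\epsilon_*$. □

## 5. Drift along the steps of the method.

Theorem 4.3 leaves open whether a good replacement rule would remove the dependence on $q$. We now construct orbits on which every update uses the actual step. The difficulty is that on a quadratic the steps are determined by the initial data. Moreover, the symmetric secant equation forces $g(x_{k+1})\perp s_{k-1}$, so they cannot stay near one direction while the model remains accurate. Our steps will nearly repeat their directions with period four. Over one period the first-order changes in the matrix cancel, and a second-order drift remains. We build the orbit backward from its last matrix.

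Let $\kappa>0$ be small and $0<\epsilon\le\kappa^7$. In this section, constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity bounded by a function of $\kappa$ alone that tends to zero with $\kappa$, and $o(X)$ means $o(1)X$. Put

$$\bar T=I+\kappa^2e_1e_1^T+\sqrt{1-\epsilon^2}\,(e_1e_2^T+e_2e_1^T),\qquad A_\epsilon=\bar T+\epsilon(e_1w^T+we_1^T).$$

Given numbers $\sigma_k$, $\xi_k\ne0$, and $t_k<0$, define

$$v_k=[1,\sigma_k,\xi_k],\qquad p_k=[-\sigma_k,1,0],\qquad\delta_k=\sigma_k-\sigma_{k-1},$$

$$B_k=\bar T+\epsilon\xi_ke_1e_1^T+\epsilon\xi_k^{-1}J+t_kp_kp_k^T .$$

Then $B_k\in\Upsilon$ and $B_kv_k=A_\epsilon v_k$. The matrix $B_k$ will be the model after a step along $v_k$. The gradient after that step will be a multiple of a vector $G_k=[G_{k,1},G_{k,2},G_{k,3}]$ with $G_{k,2}\ne0$. Let

$$\psi(\sigma)=\frac{\sigma}{1+\sigma^2},\qquad\Gamma_k=\sigma_k+\frac{G_{k,1}}{G_{k,2}},\qquad a_k=\psi(\sigma_k)^2\Gamma_k-2\psi(\sigma_k).$$

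LEMMA 5.1. *Suppose that*

$$t_k=t_{k-1}(1+a_k\delta_k), \tag{2}$$

$$\epsilon(\xi_k-\xi_{k-1})=-t_{k-1}\delta_k(\Gamma_k-\delta_k), \tag{3}$$

$$\xi_{k-1}G_{k,3}=-G_{k,2}(\Gamma_k-\delta_k). \tag{4}$$

*Then $B_k$ is the update of $B_{k-1}$ with the pair $(v_k,A_\epsilon v_k)$, and*

$$(B_{k-1}-A_\epsilon)v_k=\rho_kG_k,\qquad\rho_k=t_{k-1}\delta_k/G_{k,2}. \tag{5}$$

*Proof.* Write $\psi=\psi(\sigma_k)$. Since $p_k^Tp_{k-1}=(1+\sigma_k^2)(1-\psi\delta_k)$,

$$\frac{p_k^T(B_k-B_{k-1})p_k}{(1+\sigma_k^2)^2}=\epsilon(\xi_k-\xi_{k-1})\psi^2+t_k-t_{k-1}(1-\psi\delta_k)^2 .$$

This vanishes by (2) and (3), so Lemma 4.1 applies. Next,

$$(B_{k-1}-A_\epsilon)v_k=\left[-\epsilon(\xi_k-\xi_{k-1})-t_{k-1}\delta_k\sigma_{k-1},\ \ t_{k-1}\delta_k,\ \ \epsilon(\xi_k-\xi_{k-1})/\xi_{k-1}\right].$$

Substituting (3), and then (4) in the last entry, gives (5). □

Let $\bar\xi_k=8,-8,-\frac12,\frac12$ for $k\equiv0,1,2,3\pmod4$, so that $\bar\xi_k\bar\xi_{k+2}=-4$. Put

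$$\Pi(\sigma,\sigma')=(1+\sigma)(1+\sigma')+\kappa^2,\qquad\Gamma(\sigma)=1+\sigma+\frac{\kappa^2}{1+\sigma}.$$

Define $z_k,u_k,\lambda_k,\eta_k$ by

$$\sigma_k=1+\kappa z_k,\qquad t_k=-\tfrac14\kappa^2u_k,\qquad\xi_k=\tfrac12\bar\xi_k\,\Pi(\sigma_k,\sigma_k)^{1/2}\exp\lambda_k,\qquad\eta_k=\epsilon/|t_k| .$$

For $k\equiv0\pmod4$, the *state at $k$* is $(\sigma_k,\xi_k,t_k,\sigma_{k+1},\xi_{k+1},G_k)$. It is *regular* if

- (R1) $z_k>0$, $0<u_k\le1$, and $\frac1{10}\le z_k^2-u_k^2\le2$;
- (R2) $|\lambda_k|,|\lambda_{k+1}|\le\sqrt\kappa$;
- (R3) $|\Gamma(\sigma_k)\delta_{k+1}-\eta_k(\xi_{k+1}-\xi_k)|\le\eta_k^{3/2}$;
- (R4) $\|G_k-B_kv_{k+1}\|\le\epsilon^2$, and $B_k$ is positive definite.

We shall need the determinant of the leading $2\times2$ block of $B_k$, which is

$$D_k=\kappa^2+\epsilon^2+\epsilon\xi_k+t_k\left(1+\kappa^2+\epsilon\xi_k+2\sqrt{1-\epsilon^2}\,\sigma_k+\sigma_k^2\right). \tag{6}$$

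The next lemma takes the orbit back one period. Its indices may be shifted by any multiple of four.

LEMMA 5.2. *Let $\kappa$ be small enough. Suppose that the state at $4$ is regular and that $\eta=\eta_4\le\kappa^4$. Then* (2)–(4) *can be solved for $k=4,3,2,1$ in turn, with $G_{k-1}=B_{k-1}v_k$, so that:*

(a) *The state at $0$ satisfies* (R1), (R3), *and* (R4).

(b) *The number $\Lambda=\log(t_4/t_0)$ satisfies $\kappa\eta^2\le\Lambda=O(\kappa\eta^2)$. Also, $\lambda_{i+4}-\lambda_i=O(\eta^{5/2}+\epsilon\eta)$ for $i=0,1$.*

(c) *For $0\le k\le5$, $v_k=[1,1,\bar\xi_k]+o(1)$. For $0\le k\le4$, $B_k$ is positive definite and $G_k=A_\epsilon v_{k+1}+O(\epsilon)$. For $1\le k\le4$, $\epsilon/5\le|\rho_k|\le5\epsilon$.*

*Proof.* Write $\sigma,t,z,u$ for the values at index 4, and $\Pi=\Pi(\sigma,\sigma)$. Note that $0.3\le z\le2$ and $\epsilon=|t|\eta\le\kappa^2\eta$.

*Existence.* Suppose that, for some $k\in\{1,\dots,4\}$,

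$$\sigma_i=\sigma+O(\eta),\quad\xi_i=\bar\xi_i+o(1)\quad(i=k,k+1),\qquad t_k=t(1+O(\eta)). \tag{7}$$

For $k=4$ this follows from (R1)–(R3). Multiplying out $B_kv_{k+1}$ gives

$$\begin{aligned}G_{k,1}&=1+\sigma_{k+1}+\kappa^2+\epsilon\xi_k-\sigma_kt_k\delta_{k+1}+O(\epsilon^2),\\ G_{k,2}&=1+\sigma_{k+1}+t_k\delta_{k+1}+O(\epsilon^2),\\ G_{k,3}&=\xi_{k+1}(1+\epsilon/\xi_k)+O(\epsilon^2).\end{aligned} \tag{8}$$

Thus $G_k=[2,2,\bar\xi_{k+1}]+o(1)$ and $\Gamma_k=\Gamma(\sigma)+O(\eta)=2+o(1)$. Use (2) and (4) to define $t_{k-1}$ and $\xi_{k-1}$ in terms of $\delta_k$. Then (3) becomes

$$\delta_k(\Gamma_k-\delta_k)=\eta_k(1+a_k\delta_k)\left(\xi_k+(\Gamma_k-\delta_k)G_{k,2}/G_{k,3}\right).$$

The right side is $O(\eta)$ for $|\delta_k|\le1$. By the intermediate value theorem there is a root $\delta_k=O(\eta)$. With this root, (7) holds for $k-1$.

The assertions about $v_k$ and $G_k$ in (c) now follow, since $t_k\delta_{k+1}=O(\epsilon)$. By (3) and (5),

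$$\rho_k=-\tfrac14\epsilon\,(\bar\xi_k-\bar\xi_{k-1}+o(1)). \tag{9}$$

The four differences $\bar\xi_k-\bar\xi_{k-1}$ are $-16,\frac{15}2,1,\frac{15}2$, which gives the bounds on $\rho_k$.

*First-order terms.* By (3),

$$\Gamma(\sigma)\delta_k=\eta(\xi_k-\xi_{k-1})+O(\eta^2),\qquad1\le k\le4. \tag{10}$$

The case $k=1$ gives (R3) at 0. By (R3) at 4, (10) also holds for $k=5$, with error $O(\eta^{3/2})$.

Equation (4) says that $-\xi_{k-1}G_{k,3}=G_{k,1}+\sigma_{k-1}G_{k,2}$. Insert (8) and use $t_k\delta_k\delta_{k+1}=O(\epsilon\eta)$ to obtain

$$-\xi_{k-1}\xi_{k+1}=\Pi(\sigma_{k-1},\sigma_{k+1})+\epsilon\left(\xi_k-\Pi/\xi_k\right)+O(\epsilon\eta),\qquad1\le k\le4. \tag{11}$$

In particular, $\xi_{k+1}=-\Pi/\xi_{k-1}+O(\eta)$. The function $\xi-\Pi/\xi$ is unchanged by the substitution $\xi\mapsto-\Pi/\xi$. So, subtracting the case $k=i+1$ of (11) from the case $k=i+3$, we get

$$-\xi_{i+2}(\xi_{i+4}-\xi_i)=(1+\sigma_{i+2})(\sigma_{i+4}-\sigma_i)+O(\epsilon\eta),\qquad i=0,1. \tag{12}$$

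This shows first that $\xi_{i+4}-\xi_i=O(\eta)$. Summing (10), and then using (12) again, gives

$$\sigma_4-\sigma_0,\ \ \xi_4-\xi_0=O(\eta^2),\qquad\sigma_5-\sigma_1,\ \ \xi_5-\xi_1=O(\eta^{3/2}). \tag{13}$$

Divide (12) by $-\xi_i\xi_{i+2}=\Pi+O(\eta)$. The result is

$$\log\frac{\xi_{i+4}}{\xi_i}=\frac{1+\sigma}\Pi(\sigma_{i+4}-\sigma_i)+O(\eta^{5/2}+\epsilon\eta).$$

Up to $O(\eta^{5/2})$, the first term on the right equals $\frac12\log\Pi(\sigma_{i+4},\sigma_{i+4})-\frac12\log\Pi(\sigma_i,\sigma_i)$. This proves the assertion about $\lambda$ in (b).

*Second-order terms.* Let $h_k=\sigma_k-\sigma$. All sums below run over $1\le k\le4$. By (10),

$$S:=\sum\delta_k^2=\left(\tfrac{739}8+o(1)\right)\eta^2,\qquad\sum\delta_k\delta_{k+1}=\left(-\tfrac{225}4+o(1)\right)\eta^2 .$$

Since $2h_k\delta_k=h_k^2-h_{k-1}^2+\delta_k^2$, $h_4=0$, and $h_0=O(\eta^2)$, we have

$$\begin{gathered}\sum h_k\delta_k=\tfrac12S+O(\eta^4),\qquad\sum h_{k-1}\delta_k=-\tfrac12S+O(\eta^4),\\ \sum h_{k+1}\delta_k=-\tfrac12(\omega+o(1))S,\qquad\omega=\tfrac{161}{739}.\end{gathered} \tag{14}$$

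Next, expand $\Gamma_k=1+\sigma_k+(G_{k,1}-G_{k,2})/G_{k,2}$ by means of (8):

$$\Gamma_k=\Gamma(\sigma)+h_k-\tfrac14\kappa^2h_{k+1}+\tfrac12\epsilon\xi_k-t\delta_{k+1}+o(\kappa^2\eta).$$

By (10), $\frac12\epsilon(\xi_k-\xi_4)=-th_k+o(\epsilon)$. Therefore

$$\Gamma_k=\gamma+h_k-\nu h_{k+1}+o(\kappa^2\eta), \tag{15}$$

where

$$\gamma=\Gamma(\sigma)+\tfrac12\epsilon\xi_4=1+\sigma+O(\kappa^2),\qquad\nu=\tfrac14\kappa^2(1-u).$$

Put $\psi=\psi(\sigma)$, $b=1-\psi\gamma$, and $a=\psi^2\gamma-2\psi$. Then

$$b=-\tfrac12\kappa z+O(\kappa^2),\qquad a=-\psi(1+b),\qquad a\gamma+1=b^2 .$$

By (2), $t_{k-1}/t=1+ah_{k-1}+O(\eta^2)$. Dividing (3) by $|t|$, summing, and using (15), we find

$$\eta(\xi_4-\xi_0)=\sum\delta_k\left(\gamma+b^2h_{k-1}-\nu h_{k+1}\right)+o(\kappa^2\eta^2).$$

By (13) the left side is $O(\eta^3)=o(\kappa^2\eta^2)$. With (14), this yields

$$\sigma_4-\sigma_0=\tfrac1{16}\kappa^2S\left(z^2-\omega(1-u)+o(1)\right). \tag{16}$$

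We turn to $t$. Both $b$ and $\psi'(\sigma)$ are $O(\kappa)$, so (15) gives

$$a_k=a+(\psi^2-2b\,\psi'(\sigma))h_k+O(\kappa^2\eta)=a+\psi^2h_k+O(\kappa^2\eta).$$

By (2), (14), and (16), and because $\psi=\frac12+O(\kappa^2)$,

$$\begin{aligned}\Lambda=\sum\log(1+a_k\delta_k)&=a(\sigma_4-\sigma_0)+\tfrac12(\psi^2-a^2)S+O(\kappa^2\eta^2)\\&=\tfrac18\kappa S\,(z+o(1)).\end{aligned} \tag{17}$$

This completes the proof of (b).

*Condition* (R1). We have $u_0=u\exp(-\Lambda)\in(0,1]$. By (16) and (17),

$$z_0=z-\frac\Lambda{2z}\left(z^2-\omega(1-u)+o(1)\right)>0 .$$

Hence

$$z_0^2-u_0^2=(1-\Lambda)(z^2-u^2)+\Lambda\left(u^2+\omega(1-u)+o(1)\right).$$

For $0\le u\le1$ we have $\frac15<\omega-\omega^2/4\le u^2+\omega(1-u)\le1$. So the right side is a convex combination of two numbers in $[\frac1{10},2]$.

*Definiteness.* Outside its leading block, $B_k$ is diagonal with entries $1+O(\epsilon)$, and its $(1,1)$ entry is $1+o(1)$. It is therefore enough to show that $D_k>0$. We know that $D_4>0$. By (6), (13), (16), and (b),

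$$D_0-D_4=|t|\left((4+o(1))\Lambda+O(\kappa^2\eta^2)\right)>0 .$$

For the remaining indices, use the orthonormal basis of $\mathbb R^2$ along $(1,\sigma_k)$ and $(-\sigma_k,1)$. In it the leading block of $B_k$ has the form

$$\begin{pmatrix}\alpha&\beta\\ \beta&\alpha'\end{pmatrix},\qquad\beta=-\kappa z+O(\kappa^2).$$

We have $(B_{k-1}-B_k)v_k=\rho_kG_k$ and $p_k^T(B_{k-1}-B_k)p_k=0$. The first two entries of $G_k$ differ from those of $B_kv_k$ by $O(\eta)$. So, up to $O(\epsilon\eta)$, passing to $B_{k-1}$ multiplies $\alpha$ and $\beta$ by $1+\rho_k$ and leaves $\alpha'$ fixed. Thus

$$D_{k-1}=(1+\rho_k)D_k-\rho_k\beta^2+O(\epsilon\eta).$$

Using (9) and $\eta\le\kappa^4$, we conclude that for $k=1,2,3$,

$$D_k=(1+O(\epsilon))D_4+\tfrac14\epsilon\kappa^2z^2\left(8-\bar\xi_k+o(1)\right)>0 .\qquad\square$$

We now choose the end of the orbit. Set $z_0=\sqrt2$ and $\lambda_0=0$. By (6), $D_0$ vanishes when $t_0$ equals a number

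$$t_*=-\tfrac14\kappa^2\left(1-\sqrt2\,\kappa+O(\kappa^2)\right).$$

LEMMA 5.3. *Let $\kappa$ be small enough, $0<\epsilon\le\kappa^7$, and $t_*<t_0<t_*+\kappa^4$. There are an integer $0<N\le\kappa^3\epsilon^{-2}$ and a solution of* (2)–(4) *for $-N<k\le0$ such that*

$$G_0=B_0v_1+\epsilon^2e_1,\qquad G_k=B_kv_{k+1}\quad(-N\le k<0),$$

$$\|B_{-N}-A_\epsilon\|=O(\epsilon\kappa^{-4}).$$

*The conclusions of Lemma* 5.2(c) *hold along the whole sequence.*

*Proof.* Put $\xi_1=-\xi_0$ and $\sigma_1=\sigma_0+\eta_0(\xi_1-\xi_0)/\Gamma(\sigma_0)$, and define $G_0$ as stated. Then $\eta_0\le5\kappa^5\le\kappa^4$ and $\lambda_1=O(\eta_0)$, and the state at 0 is regular. Apply Lemma 5.2 at $k=0,-4,-8,\dots$ for as long as $\eta_k\le\kappa^4$.

We must check that (R2) persists. In the period that ends at $k$, $\lambda$ changes by

$$O\!\left((\eta_k^{1/2}+|t_k|)\,\eta_k^2\right)=O(\kappa^{-1})\,(\eta_k^{1/2}+|t_k|)\,\Lambda .$$

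Moreover,

$$\eta_k^{1/2}\Lambda\le2(\eta_{k-4}^{1/2}-\eta_k^{1/2}),\qquad|t_k|\Lambda\le2(|t_k|-|t_{k-4}|).$$

Both bounds telescope to $O(\kappa^2)$. The total change in $\lambda$ over any number of periods is thus $O(\kappa)$, and (R2) follows by induction.

Each period gives $t_{k-4}^2=t_k^2\exp(-2\Lambda)\le t_k^2-\kappa\epsilon^2$, and $t_0^2\le\kappa^4/16$. So the process stops at an index $-N$ with $N\le\kappa^3\epsilon^{-2}$. There $|t_{-N}|<\epsilon\kappa^{-4}$, which gives the bound on $B_{-N}-A_\epsilon$. □

## 6. One function for all restart periods.

We can now prove the main result.

THEOREM 6.1. *Let $n\ge4$ and $0<\theta\le1/(5\sqrt n)$. There are a positive definite matrix $A$ and a function $f\in C^2(\mathbb R^n)$, with Lipschitz Hessian, minimizer $0$, and*

$$\tfrac9{10}A\preceq\nabla^2f(x)\preceq\tfrac{11}{10}A\qquad\text{for all }x, \tag{18}$$

*such that the following holds. For every large integer $j$ there are a point $x_0$ with $\|x_0\|\le2^{1-j}$ and an integer $K<4^j$ for which Algorithm 2.1, with the Householder factorization and any $q>K$, behaves as follows.*

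(a) *Its first $K$ steps are admissible, and $T_0,\dots,T_K$ are positive definite.*

(b) $\|x_{K+1}\|\ge2^j$.

(c) *If $q=\infty$ and the standard rule is used, then $\|x_k\|\to\infty$.*

*Proof.* Fix $\kappa$ small enough for §5 and for the proof of (c) below, where the requirement depends only on $n$ and $\theta$. Until that part, constants in $O(\cdot)$ may depend on $\kappa$, but not on $j$ or $t_0$. Let $\epsilon=2^{-j}$ and

$$A=I+\kappa^2e_1e_1^T+e_1e_2^T+e_2e_1^T .$$

Let $Q$ be the rotation in the plane of $e_2$ and $w$ with $Q^Te_2=\sqrt{1-\epsilon^2}\,e_2+\epsilon w$. Then $Q^TAQ=A_\epsilon$ and $Q=I+O(\epsilon)$. We describe the $j$th orbit in the coordinates given by the columns of $Q$.

*The orbit.* Take the sequence of Lemma 5.3, and let $K=N+1<4^j$. Put $c_1=\epsilon^2$ and $c_{i+1}=c_i\rho_{i-N}$ for $1\le i<K$. For $1\le i\le K$, define

$$T_i=B_{i-K},\qquad g_i=-c_iG_{i-K},\qquad x_i=A_\epsilon^{-1}g_i .$$

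For $1\le i<K$, the step is $s_i=-T_i^{-1}g_i=c_iv_{i-N}$. By (5), $g_i+A_\epsilon s_i=g_{i+1}$, so $x_i+s_i=x_{i+1}$. By Lemma 5.1, $T_{i+1}$ is the corresponding update. Lemma 5.2(c) gives

$$x_i=-c_i\left(v_{i-N}+O(\epsilon)\right),\qquad1\le i\le K. \tag{19}$$

We add an initial step in a different direction, so that $f$ can be modified near the starting point without disturbing any later iterate. Let $s_0=\epsilon[1,-1,1]$ and $p=[1,1,0]$. There is a unique $E\in\mathcal D$ with $Es_0=-g_1$ and $p^TEp=0$, and $\|E\|=O(\epsilon)$. Set

$$x_0=x_1-s_0,\qquad T_0=T_1+E,\qquad g_0=-T_0s_0 .$$

Then $g_1-g_0=T_1s_0$, and by Lemma 4.1, $T_1$ is the update of $T_0$. Also,

$$T_0-A_\epsilon=O(\epsilon),\qquad g_0-A_\epsilon x_0=(A_\epsilon-T_1)s_0=O(\epsilon^2). \tag{20}$$

So $T_0$ is positive definite for large $j$. Each of $s_0,\dots,s_{K-1}$ has the form $s=[a,b,c]$ with $|a|,|b|\ge\|s\|/9$ and $|c|\ge0.3\|s\|$. All of them are therefore admissible.

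The next step is

$$s_K=c_K\left(v_1+\epsilon^2B_0^{-1}e_1\right).$$

Here $\epsilon^2(\epsilon/5)^{1/\epsilon^2}\le|c_K|\le\epsilon^2$, whatever the value of $t_0$. As $t_0\downarrow t_*$, the entry $(B_0^{-1})_{11}=(1+t_0)/D_0$ tends to infinity. We can thus make $\|s_K\|$ and $\|x_{K+1}\|$ as large as we wish.

*The function.* For large $j_0$, let

$$f(x)=\tfrac12x^TAx+\sum_{j\ge j_0}\varphi\left[Qx_0,\ Q(g_0-A_\epsilon x_0),\ Q(T_0-A_\epsilon)Q^T\right](x),$$

where the $j$th term uses the data of the $j$th orbit. Its center is $2^{-j}([-1,1,-1]+O(2^{-j}))$. The supports are therefore disjoint and lie in the unit ball, and on them the first two coordinates have opposite signs.

By (20) and Lemma 4.2, the $j$th term has second derivatives $O(2^{-j})$ and third derivatives $O(1)$. So the series converges in $C^2$, its sum has a Lipschitz Hessian, $g(0)=0$, and (18) holds.

By (19), the first two coordinates of $Qx_i$ have the same sign for $1\le i\le K$. These points avoid all the supports. Hence $Q^Tg(Qx_i)=g_i$ for $0\le i\le K$, and $\nabla^2f(Qx_0)=QT_0Q^T$.

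It remains to identify the factorization. The first column of this Hessian is $(T_0)_{11}e_1+(T_0)_{21}Qe_2$, with $(T_0)_{21}>0$. The first Householder reflector exchanges $Qe_2$ and $-e_2$, so it equals $Q\,\mathrm{diag}(1,-1,1,\dots,1)$. It already produces a tridiagonal matrix. After the change of sign, the factors are $Q$ and $T_0$. This proves (a) and (b).

*Divergence.* Constants may now depend on $n$ and $\theta$, but not on $\kappa$. The matrix $A_\epsilon$ has the eigenvalue $\ell=\kappa^2/2+O(\kappa^4)$, with unit eigenvector $d=(e_1-e_2)/\sqrt2+O(\kappa^2)$. Its other eigenvalues are at least 1. Since $T_K=A_\epsilon+t_0p_0p_0^T+O(\epsilon)$,

$$T_K=A_\epsilon-\ell dd^T+O(\kappa^3). \tag{21}$$

In particular, $(T_K-A_\epsilon)e=O(\kappa^3)$. Let $T'$ be the update of $T_K$ with the pair $(e,A_\epsilon e)$. By Lemma 3.1, (21) holds for $T'$ too. Hence both

$$U=A_\epsilon^{-1/2}T_KA_\epsilon^{-1/2}\qquad\text{and}\qquad U'=A_\epsilon^{-1/2}T'A_\epsilon^{-1/2}$$

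equal $I-dd^T+O(\kappa)$.

The matrix $T'$ is an affine function of $t_0$. Its value at $t_0=0$ is $A_\epsilon+O(\epsilon)$, which is nonsingular. So, by avoiding finitely many values of $t_0$, we may assume that $T'$ is nonsingular. Then $U'$ has one nonzero eigenvalue of size $O(\kappa)$, with unit eigenvector $d'=d+O(\kappa)$. Its other eigenvalues are $1+O(\kappa)$.

Let $\mathcal C$ be the set of $x\ne0$ for which $A_\epsilon^{1/2}x$ makes an angle of at most $45^\circ$ with the line through $d'$. Every $x\in\mathcal C$ satisfies $x/\|x\|=\pm d+O(\kappa)$. For small $\kappa$, it follows that:

(i) No $x\in\mathcal C$ is admissible, because its third and fourth entries are $O(\kappa)\|x\|$.

(ii) If $x\in\mathcal C$, then $\|x+\tau e\|\ge\|x\|/2$ for every real $\tau$.

(iii) If $x\in\mathcal C$ and $s=-(T')^{-1}A_\epsilon x$, then $s$ and $x+s$ lie in $\mathcal C$, and $\|A_\epsilon^{1/2}(x+s)\|\ge2\|A_\epsilon^{1/2}x\|$.

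To see (iii), note that $(U')^{-1}$ and $I-(U')^{-1}$ multiply the component along $d'$ by factors of order at least $1/\kappa$ in magnitude, and have norm $O(1)$ on its orthogonal complement.

As $t_0\downarrow t_*$, the vectors $x_K$ and $UA_\epsilon^{1/2}s_K=-A_\epsilon^{-1/2}g_K$ stay bounded, while $\|s_K\|\to\infty$. We may therefore choose $t_0$ so that, in addition to (b), both $s_K$ and $x_{K+1}$ lie in $\mathcal C$ and $\|A_\epsilon^{1/2}x_{K+1}\|\ge10$.

By (i), $s_K$ is replaced by a multiple of $e$. The extra gradient is evaluated outside the unit ball, where $f$ is quadratic, so $T_{K+1}=T'$. Now use (i)–(iii) inductively. Every later step is replaced by a multiple $s$ of $e$, and every later gradient is evaluated outside the unit ball. Thus $y=A_\epsilon s=T's$, and the matrix remains $T'$. By (iii), $\|x_k\|\to\infty$. □

COROLLARY 6.2. *Let $f$ be the function of Theorem* 6.1, *restricted to the open unit ball. With the Householder factorization and any replacement rule, the radius of convergence $r(q)$ satisfies*

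$$\frac c{\sqrt q}\le r(q)\le\frac4{\sqrt q}$$

*for all large $q$, where $c>0$ is independent of $q$. Moreover, $r(\infty)=0$.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound, apply Theorem 6.1(a), (b) with $4^j\le q<4^{j+1}$. For $q=\infty$, let $j\to\infty$. □

## 7. Concluding remarks.

*Not updating.* By (18), a step computed with the Hessian at any point reduces $\|A^{1/2}x\|$ by a factor of at most $2/9$. So, on the function of Theorem 6.1 with $\Omega=\mathbb R^n$, the method without updates converges from every point and for every $q\le\infty$. The failure is caused by the updates.

*Smoothness.* Divergence without restarts also occurs for a $C^\infty$ function. In the proof of Theorem 6.1, take $\epsilon=2^{-j^2}$ and multiply the points and gradients of the $j$th orbit by $2^{-j}/\epsilon$. By Lemma 4.2, the series for $f$ then converges with all its derivatives. The bound on $K$ becomes $4^{j^2}$.

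*Errors in a sparsity pattern.* For $n=4$, the matrix $A_\epsilon$ fails to be tridiagonal in only one pair of entries, of size $\epsilon$. Section 5 shows that the ordinary sparse symmetric secant method for this quadratic, started within $O(\epsilon)$ of the Hessian, can come arbitrarily near a singular matrix in $O(\epsilon^{-2})$ admissible steps. By Lemma 3.2, that order of steps is necessary.

*Scope.* For finite $q$, failure means that an iterate leaves $\Omega$. If $f$ is available on all of $\mathbb R^n$, a later restart can recover. Our results also do not contradict the global theorems of [4], since the curvilinear search would reject the long step $s_K$. Finally, two questions remain open. One is the case $n=3$. The other is whether the factor $\theta$ in Theorem 3.3 is sharp under every replacement rule, as the exponent of $q$ is.
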